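# A Converse to the Convergence Theory for SVGD in the Population Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Variational Gradient Descent (SVGD) samples from a target distribution by descending the Kullback–Leibler (KL) divergence. In the population limit, under Talagrand's inequality T1, the KL divergence is known to decrease and the iterates are known to converge weakly. Whether the KL divergence must tend to zero has remained open. We show that it need not, and we characterize the long-time behaviors that can occur. Fix any smooth target satisfying T1, any smooth positive initialization and any step size. Take any sequence of measures that converges weakly to the target and whose KL divergence tends to a limit below the initial value. Then SVGD traces this sequence, for one smooth, bounded, universal kernel. In particular, with a Gaussian target and a Gaussian initialization, SVGD can keep almost all of its initial KL divergence forever, and can fail to converge in total variation or in 2-Wasserstein distance. The kernel is built for the instance and is not translation invariant.

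## 1 Introduction

Many sampling algorithms for a density $\pi\propto\exp(-F)$ on $\mathbb R^d$ are designed as optimization methods for
$$\mathcal F(\mu):=\mathrm{KL}(\mu|\pi).$$
The first question about such a method is whether it minimizes its objective. For the Langevin diffusion it does, exponentially fast under the logarithmic Sobolev inequality (LSI). This paper studies the same question for its best known deterministic counterpart.

### 1.1 Stein Variational Gradient Descent (SVGD)

SVGD (Liu & Wang, 2016) moves a distribution along the direction of steepest descent of $\mathcal F$ in a reproducing kernel Hilbert space (RKHS). For bounded smooth kernels and infinitely many particles, the general theory provides two facts: $\mathcal F(\mu_n)$ decreases, and $\mu_n\to\pi$ weakly.

Since $\pi$ is the only stationary point, one expects $\mathcal F(\mu_n)\to0$. This does not follow, because $\mathcal F$ is only lower semicontinuous for weak convergence. Entropy could move to finer and finer scales, or to infinity, without being dissipated. We show that both can happen.

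### 1.2 Related works

Weak convergence of SVGD was studied by Liu (2017) and Lu et al. (2019). Korba et al. (2020) obtained a rate for the averaged Kernelized Stein Discrepancy (KSD). They asked for rates in KL when $F$ is convex or $\pi$ satisfies LSI. The assumptions behind the KSD rate were weakened by Salim et al. (2022), Sun et al. (2023) and Liu et al. (2026).

Known results in KL need more structure. The Stein-LSI of Duncan et al. (2023) gives exponential convergence, and Carrillo et al. (2024) prove it for certain nonsmooth weighted kernels. Chizat et al. (2026) obtain polynomial rates for Riesz-type kernels on the torus, starting close to the target. Fujisawa & Futami (2025) give a KL bound under LSI and further technical conditions.

On the negative side, Stein-LSI fails for regular kernels (Duncan et al., 2023; Korba et al., 2020; Carrillo et al., 2024), and a small KSD can be uninformative (Gorham & Mackey, 2017). These results concern arbitrary measures, not the iterates of the algorithm. We know of no earlier trajectory that converges weakly but not in KL.

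#### 1.2.1 Comparison to Salim et al. (2022)

Our starting point is the work of Salim et al. (2022). Under T1, they prove descent and convergence in 1-Wasserstein distance for every bounded smooth kernel whose KSD identifies $\pi$. They compare this with gradient descent on a smooth coercive function that has one stationary point. In finite dimension, that algorithm also drives the objective to its minimum.

We work under their assumptions and prove the converse of their theorem. It follows that their conclusion cannot be strengthened to KL, total variation or $W_2$ by assuming T2, LSI or strong convexity.

### 1.3 Contributions

For every target, initialization and step size as in Section 2, and in every dimension $d\ge1$, we obtain:

* a necessary and sufficient condition for a sequence of measures to be traced by SVGD with some fixed admissible kernel (Theorem 3.4);
* for each $c\in[0,\mathcal F(\mu_0))$, a kernel with $\mathcal F(\mu_n)\downarrow c$ and $\mathrm{TV}(\mu_n,\pi)\to1-e^{-c}$ (Corollary 4.1);
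* a kernel for which $W_2(\mu_n,\pi)$ has a positive limit and the second moment converges to a wrong value (Corollary 4.2).

Thus the question of Korba et al. has a negative answer under the standard kernel assumptions. Our results do not decide it for a particular kernel such as the Gaussian one.

### 1.4 Paper structure

Section 2 fixes the setting. Section 3 presents the construction and the main theorem, and Section 4 derives its consequences. The proofs for Section 3 are in the Appendix.

## 2 Background and Notation

### 2.1 Notation

We identify measures with their densities and write $T\#\mu$ for a pushforward. The space $C_0^1$ consists of the functions that vanish at infinity together with their gradient. We set $\mathrm{TV}(\mu,\nu)=\frac12\int|\mu-\nu|$, $m_2(\mu)=\int|x|^2d\mu$, and
$$\|\mu-\nu\|_*:=\int(1+|x|^2)\,|\mu-\nu|\,dx,\qquad D(\mu,\nu):=\|\mu-\nu\|_*+|\mathcal F(\mu)-\mathcal F(\nu)|.$$
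The symbol $\Theta$ stands for either $\mathrm{TV}(\cdot,\pi)$ or $m_2$. Both are 1-Lipschitz for $\|\cdot\|_*$.

### 2.2 Optimal transport

Let $W_p$ be the $p$-Wasserstein distance. The inequality T$p$ with constant $\lambda>0$ states that $W_p^2(\mu,\pi)\le2\mathcal F(\mu)/\lambda$ for all $\mu$. We make two assumptions throughout.

**Assumption 2.1.** $F$ is $C^\infty$, its Hessian has operator norm at most $L$, and $\pi$ satisfies T1 with constant $\lambda$.

**Assumption 2.2.** $\mu_0$ has a positive $C^\infty$ density and $0<\mathcal F(\mu_0)<\infty$.

T1 is equivalent to a finite Gaussian moment (Villani, 2008, Theorem 22.10). By the entropy inequality, on each sublevel set of $\mathcal F$ the moment $m_2$ is bounded, and $\nu(A)\to0$ uniformly as $\pi(A)\to0$.

### 2.3 Reproducing Kernel Hilbert Space

Fix a step size $\gamma>0$. Let $k$ be a kernel with RKHS $\mathcal H_0$ and feature map $\Phi(x)=k(\cdot,x)$, and let $\mathcal H=\mathcal H_0^d$.

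**Definition 2.3.** The kernel $k$ is *admissible* if:

1. $k$ is $C^\infty$ with bounded derivatives of all orders;
2. $\mathcal H_0$ is a dense subspace of $C_0^1$;
3. $\|\Phi(x)\|_{\mathcal H_0}\le B$ and $\|\nabla\Phi(x)\|_{\mathcal H}\le B$ for all $x$, where $B\le1$ satisfies
$$\gamma B(4+L)<2,\qquad 2\gamma B^2\Big(1+|\nabla F(0)|+L\!\int|x|\,d\pi+L\sqrt{2\mathcal F(\mu_0)/\lambda}\Big)\le1.$$

### 2.4 Stein Variational Gradient Descent

In the population limit, SVGD is the recursion
$$\mu_{n+1}=(I-\gamma h_{\mu_n})\#\mu_n,\qquad h_\mu:=\int\big(\Phi(y)\nabla F(y)-\nabla\Phi(y)\big)\,d\mu(y),$$
and $\mathrm{KSD}(\mu|\pi)=\|h_\mu\|_{\mathcal H}$. For vector fields $g,g'$, define
$$\mathcal Ag:=\operatorname{div}g-\langle\nabla F,g\rangle,\qquad \ell_\mu(g):=\int\mathcal Ag\,d\mu,\qquad H_\mu(g,g'):=-\int\langle g',\nabla\mathcal Ag\rangle\,d\mu .$$
Pushing $\mu$ along $g'$ decreases $\mathcal F$ at rate $\ell_\mu(g')$, and decreases $\ell_\mu(g)$ at rate $H_\mu(g,g')$.

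If $\mu$ has a finite first moment, then $\langle h_\mu,g\rangle_{\mathcal H}=-\ell_\mu(g)$. For an admissible kernel, $h_\mu=0$ therefore forces $\ell_\mu=0$ on $C_c^\infty$. This means $\nabla(e^F\mu)=0$, so $\mu=\pi$. The following result thus applies.

**Theorem 2.4** (Salim et al., 2022, Theorem 3.2 and Corollary 4.1, with $\alpha=2$). *For an admissible kernel,*
$$\mathcal F(\mu_{n+1})\le\mathcal F(\mu_n)-\gamma\big(1-\gamma B(4+L)/2\big)\,\mathrm{KSD}^2(\mu_n|\pi),$$
*and $\mu_n\to\pi$ weakly and in $W_1$.*

## 3 Analysis of SVGD

We build the kernel as a series of finite-rank kernels, each acting much more slowly than the previous ones. Earlier terms cannot be removed, so we need room to move without provoking them.

### 3.1 Finite-rank kernels

A *system* $\mathcal S$ is a finite list of features $\varphi_p\in C_c^\infty(\mathbb R^d)$ and weights $\kappa_p\ge0$ such that
$$\sum_p\kappa_p\big(\|\nabla\varphi_p\|_\infty+\|\varphi_p\nabla F\|_\infty\big)^2<\tfrac12.\tag{1}$$
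Its kernel is $\gamma^{-1}\sum_p\kappa_p\varphi_p(x)\varphi_p(y)$. We write $\mathcal S+f$ for the system with an extra feature $f$ of weight zero.

The *fields* $g_a$ of $\mathcal S$ are the products $\varphi_pe$, where $e$ runs through an orthonormal basis that may depend on $p$. Let $\Lambda$ be the diagonal matrix of the corresponding weights. Define the *signal* $r(\mu)=(\ell_\mu(g_a))_a$ and the matrix $H(\mu)=(H_\mu(g_a,g_b))_{a,b}$. SVGD becomes
$$\mu_{n+1}=\Big(I+\sum_az_n^ag_a\Big)\#\mu_n,\qquad z_n=\Lambda r(\mu_n).$$
By (1), each step is a diffeomorphism. Taylor's formula gives
$$r(\mu_{n+1})=r(\mu_n)-H(\mu_n)z_n+O(|z_n|^2).\tag{2}$$
Set $Q_\mu(z):=2\langle z,H(\mu)z\rangle-\langle H(\mu)z,\Lambda H(\mu)z\rangle$ and $|r|_\Lambda^2:=\langle r,\Lambda r\rangle$. Then
$$|r-H(\mu)\Lambda r|_\Lambda^2=|r|_\Lambda^2-Q_\mu(\Lambda r).\tag{3}$$

**Definition 3.1.** A probability measure $\mu$ has *margin* $\varepsilon$ if $Q_\mu(z)\ge\varepsilon|z|^2$ for all $z$. It is *stable* if $r(\mu)=0$ and it has a positive margin. A system is *settled* if its trajectory from $\mu_0$ satisfies $\sum_n|z_n|<\infty$ and has a stable limit.

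Let $\mathcal D$ be the set of positive smooth probability densities that equal $\mu_0$ outside a compact set. Write $\mu_n=X_n\#\mu_0$, where $X_n$ is the composition of the first $n$ steps. If $\sum|z_n|<\infty$, then $X_n$ converges in every $C^m$ to a diffeomorphism $X_*$, so the limit lies in $\mathcal D$. On diffeomorphisms equal to $I$ outside a fixed ball, $X\mapsto X\#\mu_0$ is continuous from $C^1$ to $D$.

Stable measures have two useful properties.

**(S1)** They form a convex set, because $r(\mu)$ is linear and $Q_\mu(z)$ is concave in $\mu$.

**(S2)** If some measure is stable, the functions $\mathcal Ag_a$ are linearly independent. If they are independent, then $\pi$ is stable.

Indeed, $\sum z^a\mathcal Ag_a=0$ implies $Q_\mu(z)\le0$. For the second claim, integration by parts shows that $r(\pi)=0$ and that $H(\pi)$ is the Gram matrix of the $\mathcal Ag_a$ in $L^2(\pi)$. By (1), $\operatorname{tr}(\Lambda H(\pi))<1/2$, so $Q_\pi(z)\ge\frac32\langle z,H(\pi)z\rangle$.

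### 3.2 Two fundamental propositions

A *descent path* is a continuous curve $(\rho_t)_{t\in[0,1]}$ of stable elements of $\mathcal D$, equal to $\mu_0$ outside a common compact set. We require that $[0,1]$ splits into finitely many closed intervals on which $\rho_t(x)$ is smooth in $(t,x)$ and $\frac d{dt}\mathcal F(\rho_t)<0$.

**Proposition 3.2.** *Let $\mu,\nu\in\mathcal D$ be stable with $\mathcal F(\nu)<\mathcal F(\mu)$, and let $\varepsilon>0$. There is a descent path with $\rho_0=\mu$ and $D(\rho_1,\nu)\le\varepsilon$ such that, for all $t$,*
$$|\Theta(\rho_t)-(1-t)\Theta(\mu)-t\Theta(\nu)|\le\varepsilon.$$

The path alternates between $\mu$ and $\nu$ on thin slabs. The next result says that SVGD can be made to follow any descent path.

**Proposition 3.3.** *Let $\mathcal S$ be settled with positive weights, and let $(\rho_t)$ be a descent path starting at its limit. Let $\varepsilon\in(0,1)$, and let $\mathcal G$ be a bounded subset of a finite-dimensional subspace of $C_c^\infty$. There are features $\varphi_1,\dots,\varphi_M$, a number $\theta>0$ and an arbitrarily large $n_0$ such that the following holds for all small $\kappa>0$.*

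*The system $\mathcal S'$ obtained by adding each $\varphi_i$ with weight $\kappa\theta^i$ is settled. Its iterates $\mu_n'$ and limit $\mu'$ satisfy:*

**(a)** *$D(\mu_n',\rho_{t_n})\le\varepsilon$ for $n\ge n_0$, where $t_{n_0}=0$, $0\le t_{n+1}-t_n\le\varepsilon$, and $t_n=1$ for large $n$.*

**(b)** *Let $f\in\mathcal G$, and let $\nu$ be stable for $\mathcal S+f$ with margin $\varepsilon$. If $\nu=\mu'$, then $\nu$ is stable for $\mathcal S'+f$. If $\mathcal F(\nu)\le\mathcal F(\mu_0)$, there is a measure $\nu'$, stable for $\mathcal S'+f$ with margin $\varepsilon/4$, such that $\|\nu'-\nu\|_*\le\varepsilon$ and $\mathcal F(\nu')\le\mathcal F(\nu)+\varepsilon$.*

Each new feature performs one short piece of the path. The difficulty is that it would later react to the other pieces and dissipate entropy. We prevent this by giving it a rapidly oscillating component on a distant set of tiny mass, which we call a *pad*. The pad records how far the feature has moved and locks it when its piece is complete. Part (b) allows the construction to be repeated.

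### 3.3 Main result

**Theorem 3.4** (Converse theorem). *Let Assumptions 2.1 and 2.2 hold and let $\gamma>0$. For a sequence $(\nu_j)$ of probability measures with $\mathcal F(\nu_j)<\infty$, the following are equivalent.*

1. *$\nu_j\to\pi$ weakly, and $\mathcal F(\nu_j)$ converges to a limit $c<\mathcal F(\mu_0)$.*
2. *There are an admissible kernel and integers $n_1<n_2<\cdots$ such that the SVGD iterates started at $\mu_0$ satisfy $D(\mu_{n_j},\nu_j)\to0$.*

*In that case $\mathcal F(\mu_n)\downarrow c$. The kernel can be chosen so that, if $\mathrm{TV}(\nu_j,\pi)$ or $m_2(\nu_j)$ converges, the same quantity has the same limit along the whole sequence $(\mu_n)$.*

The proof uses several classical devices: laminates (Müller, 1999), the flow of Moser (1965), Lie–Trotter splitting, separation of time scales (Tikhonov, 1952), and successive approximation in the spirit of Anosov & Katok (1970).

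## 4 Failure of Strong Convergence

### 4.1 KL divergence and total variation

**Corollary 4.1.** *As the kernel ranges over the admissible ones, the possible values of $\lim_n\mathcal F(\mu_n)$ are exactly $[0,\mathcal F(\mu_0))$. For each such value $c$, some admissible kernel gives*
$$\mathcal F(\mu_n)\downarrow c,\qquad \mathrm{TV}(\mu_n,\pi)\to1-e^{-c}.$$

*Proof.* Theorem 2.4 excludes all other values. Let $A_j$ be the set where the fractional part of $jx_1$ is at most $e^{-c}$, and let $\nu_j=\pi(\cdot\,|A_j)$. By the Riemann–Lebesgue lemma, $\pi(A_j)\to e^{-c}$ and $\nu_j\to\pi$ weakly. Also $\mathcal F(\nu_j)=-\log\pi(A_j)$ and $\mathrm{TV}(\nu_j,\pi)=1-\pi(A_j)$. Apply Theorem 3.4. ∎

For example, take $\pi=\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,I/2)$, so that $\mathcal F(\mu_0)>0.09\,d$. For a suitable admissible kernel, the KSD and $W_1$ tend to zero while the total variation distance tends to $1-e^{-0.09d}$. At the other end, $c=0$ shows that every instance has an admissible kernel for which SVGD does converge in KL.

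### 4.2 Wasserstein distances

**Corollary 4.2.** *For every admissible kernel, $W_p(\mu_n,\pi)\to0$ for all $p\in[1,2)$. For each $c\in[0,\mathcal F(\mu_0))$, some admissible kernel gives*
$$\mathrm{TV}(\mu_n,\pi)\to0,\qquad m_2(\mu_n)\to m_2(\pi)+\frac{2c}L,\qquad W_2^2(\mu_n,\pi)\to\frac{2c}L.$$

*Proof.* The first claim follows from weak convergence and bounded second moments.

For large $j$, let $a_j=2c/(Lj^2)$ and $\nu_j=(1-a_j)\pi+a_j\mathcal N(je_1,I)$. Since $\mathcal F(\mathcal N(je_1,I))\le Lj^2/2+O(j)$, convexity gives $\limsup\mathcal F(\nu_j)\le c$. Apply Theorem 3.4 to a subsequence along which $\mathcal F(\nu_j)$ converges. This gives the first two limits.

Next, $W_2^2(\mu_n,\pi)=m_2(\mu_n)+m_2(\pi)-2\max\mathbb E\langle x_n,y\rangle$, where the maximum is over couplings of $x_n\sim\mu_n$ and $y\sim\pi$. The products $\langle x_n,y\rangle$ are uniformly integrable. Passing to weak limits of couplings shows that the maximum has upper limit at most $m_2(\pi)$. Couplings with $x_n\to y$ almost surely attain this value in the limit. ∎

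For $\pi=\mathcal N(0,I)$ we have $L=1$, and T2 holds with $\lambda=1$ (Talagrand, 1996). The corollary then realizes every limit of $W_2^2$ that T2 and descent allow.

## 5 Conclusion

Under the standard assumptions, descent and weak convergence are the only constraints on the sequences that SVGD can trace. In particular, SVGD need not minimize its objective, even for a Gaussian target.

Our kernels depend on $\pi$, $\mu_0$ and $\gamma$, and are not translation invariant. Whether the Gaussian kernel on $\mathbb R^d$ always gives convergence in KL is left open. A proof would have to use more than smoothness, boundedness and universality of the kernel.

# Appendix

## A Proof of Proposition 3.2

The function $E(s)=\mathcal F((1-s)\mu+s\nu)$ is smooth and convex on $[0,1]$, with $E(1)<E(0)$. Hence $E'(0)<0$, and $E(s)<E(0)$ for $s>0$.

**A periodic profile.** Let $S$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. The function $T(y)=2\operatorname{dist}(y,\mathbb Z)$ is uniformly distributed on $[0,1]$ over a period. Put
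$$\vartheta(t,y)=\alpha t+(1-\alpha)\,S\big((t-T(y))/\delta\big)\in[0,1].$$
Then $\vartheta(0,\cdot)=0$. For small $\alpha$ and $\delta$, the law of $\vartheta(t,\cdot)$ is close to Bernoulli$(t)$, uniformly in $t$. Moreover,
$$\frac d{dt}\int_0^1E(\vartheta)\,dy=\alpha\int_0^1E'(\vartheta)\,dy+\Big[E\big(\alpha t+(1-\alpha)S(t/\delta)\big)-E(\alpha t)\Big].$$

Fix $\delta$ and take $\alpha$ small. Since $E(\alpha t)\ge E(1)$, the bracket is nonpositive by convexity. The first term is negative on an interval $[0,t_0]$ that does not depend on $\alpha$. On $[t_0,1]$, the bracket stays below a negative constant as $\alpha\to0$. So the derivative is negative on all of $[0,1]$. A slight mollification in $y$ makes $\vartheta$ smooth and preserves these properties.

**The path.** By (S2) and $\int\mathcal Ag_a\,d\pi=0$, the functions $1$ and $\mathcal Ag_a$ are linearly independent. Choose a dual family $(\zeta_b)$ in $C_c^\infty$, and set
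$$\rho_t=\mu+\vartheta(t,Nx_1)(\nu-\mu)+\sum_b\beta_b(t)\zeta_b,$$
where $\beta(t)$ is determined by $\int\rho_t=1$ and $r(\rho_t)=0$. In particular $\beta(0)=0$.

Let $N\to\infty$. Integrals of continuous compactly supported functions of $(x,Nx_1\bmod1)$ converge to their averages over the second variable, uniformly over compact families of such functions. Since $\nu-\mu$ annihilates $1$ and the $\mathcal Ag_a$, we get $\beta\to0$ in $C^1[0,1]$. Thus $\rho_t\in\mathcal D$ for large $N$.

Write $\bar\vartheta(t)=\int_0^1\vartheta\,dy$. Uniformly in $t$:

* $H(\rho_t)\to H(\mu+\bar\vartheta(\nu-\mu))$, so $\rho_t$ is stable for large $N$ by (S1);
* $\mathcal F(\rho_t)\to\int_0^1E(\vartheta)\,dy$, together with the time derivative;
* $\Theta(\rho_t)\to\int_0^1\Theta(\mu+\vartheta(\nu-\mu))\,dy$.

Finally, $\|\rho_1-\nu\|_*\to(1-\bar\vartheta(1))\|\mu-\nu\|_*$. The proposition follows. ∎

## B Proof of Proposition 3.3

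### B.1 Pads

Fix orthonormal bases $(e_{il})_{l\le d}$ for $i\le M$, and write $a=(i,l)$. Vectors indexed by $a$ are measured in the $\ell^1$ norm, except in the definition of margins. The next lemma says that a pad can imitate an almost arbitrary potential.

**Lemma B.1.** *Let $U_a$ be smooth 4-periodic functions that vanish on $4\mathbb Z$ and are positive elsewhere. Let $R,\xi>0$. Inside any given ball, there is a union $\Omega$ of disjoint closed balls of total volume at most $\xi$, with functions $\chi_1,\dots,\chi_M\in C_c^\infty$ supported in $\Omega$ and a number $\xi'>0$, such that the following holds.*

*Put $\check g_a=\chi_ie_{il}$. Let $\sigma_0=0$ and $\Delta_n=\sigma_{n+1}-\sigma_n$, where $\sum|\Delta_n|\le R$ and $|\Delta_n|\le\xi'$. Define $\eta_0=\mu_0|_\Omega$ and $\eta_{n+1}=(I+\sum_a\Delta_n^a\check g_a)\#\eta_n$. Then each of*
$$\ell_{\eta_n}(\check g_a)+U_a'(\sigma_n^a),\qquad H_{\eta_n}(\check g_a,\check g_{a'})-\delta_{aa'}U_a''(\sigma_n^a),\qquad \int\eta_n\log\frac{\eta_n}\pi-\sum_aU_a(\sigma_n^a)$$
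*has absolute value at most $\xi$.*

*Proof.* Take disjoint balls $\Omega_a$ of small $\mu_0$-mass $m$. Fix $a=(i,l)$, and let $P\propto e^{-U_a/m}$ be a probability density on $\mathbb R/4\mathbb Z$. Define $y(s)=\int_0^sP$, and a smooth 1-periodic function $\omega$ by $\omega(y(s))=P(s)$. Then
$$\omega'(y(s))=-U_a'(s)/m,\qquad(\omega\omega'')(y(s))=-U_a''(s)/m.$$
With a cutoff $0\le b\le1$ supported in $\Omega_a$, set
$$\chi_a(x)=N^{-1}b(x)\,\omega(N\langle e_a,x\rangle),\qquad\chi_i=\sum_l\chi_{(i,l)}.$$

Follow a point $x_n\in\Omega_a$, and write $N\langle e_a,x_n\rangle=y(s_n)$. We have $|x_n-x_0|=O(1/N)$. By orthonormality, $y(s_{n+1})-y(s_n)=b(x_n)y'(s_n)\Delta_n^a$. Summing gives
$$s_n=s_0+b(x_0)\sigma_n^a+O(1/N+\xi').$$
For unit vectors $e,e'$,
$$\mathcal A(\chi_ae)=b\,\omega'\langle e_a,e\rangle+O(1/N),\qquad\langle\chi_ae',\nabla\mathcal A(\chi_ae)\rangle=b^2\omega\omega''\langle e_a,e\rangle\langle e_a,e'\rangle+O(1/N).$$
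So, up to $O(1/N)$, the ball $\Omega_a$ contributes only to the signal $a$ and to the matrix entry $(a,a)$.

As $N\to\infty$, the image of $\mu_0|_{\Omega_a}$ under $x_0\mapsto(x_0,s_0\bmod4)$ converges weakly to $\mu_0|_{\Omega_a}\otimes P$. As $N\to\infty$ and $\xi'\to0$, the two contributions therefore approach
$$-\frac1m\iint b\,U_a'(s+b\sigma_n^a)\,dP\,d\mu_0\qquad\text{and}\qquad\frac1m\iint b^2\,U_a''(s+b\sigma_n^a)\,dP\,d\mu_0,$$
uniformly over the allowed sequences. Now $P\to\delta_0$ as $m\to0$. Choose $m$ small, then $b$ close to the indicator of $\Omega_a$ in $L^1(\mu_0)$, then $N$ large and $\xi'$ small. This gives the first two estimates with any prescribed accuracy.

The entropy of $\eta_0$ tends to zero with $m$. In each step it changes by $-\sum_a\ell_{\eta_n}(\check g_a)\Delta_n^a+O(|\Delta_n|^2)$. Summing, and using the first estimate with a smaller tolerance, gives the third. ∎

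### B.2 Splitting the path

The function $\partial_t\rho_t$ has compact support and integral zero. By the Poincaré lemma with compact supports, there are compactly supported fields $v_t$, smooth on each piece of the path, with $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$. Let $Y_t$ solve $\dot Y_t=v_t\circ Y_t$, starting at the limit map $X_*$ of $\mathcal S$. Then $Y_t\#\mu_0=\rho_t$.

Fix a ball $\mathcal O$ containing the supports of the $v_t$, of the features of $\mathcal S$, and of the elements of $\mathcal G$. We work with maps $X$ equal to $I$ outside $\mathcal O$, in the $C^1$ norm. We write $\ell_X$ and $H_X$ for the quantities at $X\#\mu_0$. Let $g_p$, $u(X)$, $H_o(X)$ and $\Lambda$ be the fields, signal, matrix and weights of $\mathcal S$.

Near the curve $(Y_t)$, the matrix $H_o$ is invertible. There we define
$$\Gamma(X)\beta=-\sum_p\big(H_o(X)^{-1}\beta\big)_p\;g_p\circ X,\qquad G_g(X)=g\circ X+\Gamma(X)\big(H_X(g_p,g)\big)_p.$$
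These maps are bounded and Lipschitz in $X$, and $G_g$ is linear in $g$. Since $u(Y_t)=0$, we have $H_{Y_t}(g_p,v_t)=0$. Hence $\dot Y_t=G_{v_t}(Y_t)$.

Also $\ell_{\rho_t}(v_t)=-\frac d{dt}\mathcal F(\rho_t)\ge c_0>0$. This number is the trace of the quadratic form $e\mapsto\ell_{\rho_t}(\langle v_t,e\rangle e)$. Every quadratic form has equal diagonal entries in some orthonormal basis. In such a basis, each diagonal entry is at least $c_0/d$.

Take a fine partition of $[0,1]$ containing the break points. For each interval $[t,t']$ and each vector $e$ of the basis at time $t$, form the pair $((t'-t)\langle v_t,e\rangle,\,e)$. List these pairs in order as $(\psi_i,e_{i1})$, $i\le M$. Let
$$Z(0)=X_*,\qquad\dot Z=G_{\psi_ie_{i1}}(Z)\quad\text{on }[i-1,i].$$
This splitting has local error $O((t'-t)^2)$. By Grönwall's lemma, $Z(\tau)-Y_{t(\tau)}\to0$ uniformly as the mesh tends to zero. Here $t:[0,M]\to[0,1]$ is the natural piecewise linear time change.

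We can therefore fix the partition and constants $\delta,c_1,q\in(0,1)$ such that, whenever $\|X-Z(\tau)\|_{C^1}\le\delta$, the map $X$ is a diffeomorphism and
$$D(X\#\mu_0,\rho_{t(\tau)})\le\frac\varepsilon2,\qquad\|I-H_o(X)\Lambda\|_\Lambda\le q,\qquad\ell_X(\psi_ie_{i1})\ge3c_1\ \text{ if }\tau\in[i-1,i].\tag{4}$$
The second bound comes from (3).

Complete each $e_{i1}$ to an orthonormal basis $(e_{il})$, and put $\hat g_a=\psi_ie_{il}$ and $C_1=1+\max_a\|\mathcal A\hat g_a\|_\infty$.

### B.3 The new features and their dynamics

The remaining parameters are chosen in this order: $K$ large and $\theta$ small, then $\xi\le c_1$ small, then $n_0$ large, then $\kappa$ small. From now on, $C$ and the constants in $O(\cdot)$ do not depend on these parameters or on the pads. A term $o(1)$ can be made arbitrarily small, uniformly in $n$, by the last two choices.

Let $w=4C_1/K$. The *window* of coordinate $a=(i,l)$ is the interval of radius $w$ around $s_a$, where $s_a=1$ if $l=1$ and $s_a=0$ otherwise. Choose potentials as in Lemma B.1 such that:

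* $U_a\le\varepsilon/(8Md)$ everywhere, and $U_a'(s)=K(s-s_a)$ on the window;
* if $l=1$, then $|U_a'|\le c_1$ on $[-\frac12,\frac12]$ and $U_a'\le c_1$ on $[\frac12,1]$.

For $l=1$, this is a gentle rise followed by a narrow well at $1$. Such potentials exist for large $K$, since $Kw^2\to0$.

Apply Lemma B.1 with $R=2M+2$, in a fixed ball disjoint from $\mathcal O$. Set $\varphi_i=\psi_i+\chi_i$.

Run SVGD for $\mathcal S'$. Let $u_n$ be the old signal and $r_n^a=\ell_{\mu_n'}(\hat g_a+\check g_a)$ the new one. Put $\Delta_n^a=\kappa\theta^ir_n^a$ and $\sigma_n=\sum_{j<n}\Delta_j$. Each step preserves $\mathcal O$ and each ball of $\Omega$. So $\mu_n'$ equals $\eta_n$ on $\Omega$ and $X_n\#\mu_0$ elsewhere, where
$$X_{n+1}=X_n+\Big(\sum_p(\Lambda u_n)_pg_p+\sum_a\Delta_n^a\hat g_a\Big)\circ X_n.\tag{5}$$
Signals are bounded, so $\Delta_n=o(1)$. Since $\mathcal S$ is settled, $X_{n_0}-X_*$, $u_{n_0}$ and $\sum_{j<n_0}|\Delta_j|$ are also $o(1)$.

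**Phases.** Let $n_i$ be the first $n\ge n_{i-1}$ with $\sigma_n^{(i,1)}\ge1-w$. Coordinate $(i,1)$ is *waiting* before $n_{i-1}$, *active* for $n_{i-1}\le n<n_i$, and *locked* afterwards. Coordinates with $l\ge2$ are locked from $n_0$ on.

While $(i,1)$ is active, let $\tau_n$ be $i-1+\sigma_n^{(i,1)}-\sigma_{n_{i-1}}^{(i,1)}$, truncated to $[i-1,i]$. For $n\ge n_M$, let $\tau_n=M$. We claim that for all $n\ge n_0$,
$$\|X_n-Z(\tau_n)\|_{C^1}\le\delta,\qquad\sum_{j<n}|\Delta_j|\le R.\tag{6}$$
This holds at $n_0$. Assume it for $n_0\le n\le\bar n$. Then (4) and Lemma B.1 apply at these times. In particular,
$$|r_n^a+U_a'(\sigma_n^a)|\le C_1.\tag{7}$$

**Step 1: the coordinates move in turn.** By (7), a locked coordinate at distance at least $w/2$ from $s_a$ moves toward $s_a$. Steps are $o(1)$, so it stays in its window, where $|r_n^a|\le5C_1$.

A waiting coordinate in $[-\frac12,\frac12]$ has $|r_n^a|\le2C_1$. An active coordinate in $[-\frac12,1]$ has $r_n^a\ge3c_1-c_1-\xi\ge c_1$. By induction on $i$, phase $i$ lasts at most $2/(c_1\kappa\theta^i)$ steps, and coordinate $(i,1)$ has total variation at most $C\theta$ while waiting.

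Hence the unlocked coordinates have total variation at most $2M$. Let $\bar\sigma(\tau)$ have coordinates $\min(1,(\tau-i+1)_+)$ for $l=1$, and zero otherwise. Up to time $\bar n+1$, the sequence $\tau_n$ is nondecreasing, and
$$|\sigma_n-\bar\sigma(\tau_n)|\quad\text{and the increments of }\tau_n\quad\text{are at most }C(w+\theta)+o(1).\tag{8}$$

**Step 2: the total variation is bounded.** By (2),
$$u_{n+1}=u_n-H_o(X_n)\Lambda u_n-\sum_a\big(H_{X_n}(g_p,\hat g_a)\big)_p\Delta_n^a+O\big((|u_n|+|\Delta_n|)^2\big).\tag{9}$$
With (4), this gives by induction $u_n=o(1)$ and
$$|u_{n+1}|_\Lambda\le\tfrac{1+q}2|u_n|_\Lambda+C|\Delta_n|.$$

For a locked coordinate, Lemma B.1 gives $r_{n+1}^a=r_n^a-K\Delta_n^a+O(|u_n|+|\Delta_n|)$. The quadratic remainder from the pads is absorbed because $\Delta_n=o(1)$. Since $K\kappa\theta^i\le1$,
$$|r_{n+1}^a|\le|r_n^a|-K|\Delta_n^a|+C(|u_n|+|\Delta_n|).$$

Sum over $n_0\le n\le\bar n$. Let $A$ be the total variation of the coordinates while locked. The two inequalities give
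$$\sum|u_n|\le C(1+A),\qquad KA\le C\Big(1+A+\sum|u_n|\Big).$$
For large $K$, it follows that $A\le1$ and $\sum|u_n|\le C$. This proves the second part of (6) at time $\bar n+1$.

**Step 3: the maps follow $Z$.** Write $G(X)\Delta=\sum_aG_{\hat g_a}(X)\Delta^a$. Solving (9) for $\Lambda u_n$ and substituting in (5) gives
$$X_{n+1}-X_n=G(X_n)\Delta_n+\Gamma(X_n)(u_{n+1}-u_n)+O\big((|u_n|+|\Delta_n|)^2\big).$$
By Step 2, the remainders sum to $o(1)$ and $\sum\|X_{n+1}-X_n\|_{C^1}\le C$. Sum by parts, using (8) and $u_n=o(1)$. For $n\le\bar n$,
$$X_{n+1}=X_*+\sum_{j=n_0}^nG(X_j)\big(\bar\sigma(\tau_{j+1})-\bar\sigma(\tau_j)\big)+O(w+\theta)+o(1).$$
The sequence $Z(\tau_n)$ satisfies the same relation, since the increments of $\tau_n$ obey (8). The discrete Grönwall lemma yields
$$\|X_{\bar n+1}-Z(\tau_{\bar n+1})\|_{C^1}\le C(w+\theta)+o(1)\le\delta.$$
This completes the induction.

### B.4 End of the proof

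All phases end, and $\sum(|u_n|+|\Delta_n|)<\infty$. So the iterates converge to a limit $\mu'$ at which all signals of $\mathcal S'$ vanish. Lemma B.1 gives $D(\mu_n',X_n\#\mu_0)\le\varepsilon/8+C\xi$. Together with (4) and (8), this proves (a) with $t_n=t(\tau_n)$.

**Stability.** Call a measure on $\Omega$ *locked* if it is one of the $\eta_n$ of Lemma B.1, for some allowed sequence, with all coordinates in their windows. Consider a probability measure whose restriction to $\Omega$ is a limit or a convex combination of locked measures.

Split $z=(z_1,z_2)$ into the coordinates of $\mathcal S+f$ and the new ones. The fields of $\mathcal S+f$ vanish on $\Omega$. Hence the off-diagonal blocks of $H$ are $O(1)$, and the new diagonal block is $KI+O(1)$. It follows that
$$Q^{\mathcal S'+f}(z)\ge Q^{\mathcal S+f}(z_1)-C|z_1||z_2|+(2K-C)|z_2|^2-o(1)|z|^2.\tag{10}$$
For large $K$, margin $\varepsilon/2$ for $\mathcal S+f$ thus gives margin $\varepsilon/4$ for $\mathcal S'+f$. This proves the first claim of (b).

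The same bound holds without $f$. By (3) and (4), $\mu'$ has a margin for $\mathcal S$ that does not depend on $K$. So $\mathcal S'$ is settled.

**The second claim of (b).** Set
$$\nu'=\beta\,\nu|_{\Omega^c}+\eta,\qquad\beta=\frac{1-\mu_0(\Omega)}{\nu(\Omega^c)},$$
where $\eta$ is a convex combination of locked measures. As $\xi\to0$, we have $\nu(\Omega)\to0$ and $\beta\to1$, uniformly over $\mathcal F(\nu)\le\mathcal F(\mu_0)$. So $\nu'$ is stable for $\mathcal S+f$ with margin $\varepsilon/2$, and $\|\nu'-\nu\|_*\le\varepsilon$.

The new signals of $\nu'$ are $\beta\ell_\nu(\hat g_a)+\ell_\eta(\check g_a)$, and the first term is at most $2C_1$ in absolute value. Every corner of the product of windows is reached by an allowed sequence. The corresponding locked measures have signals $\pm4C_1$ up to $\xi$, in every sign pattern. The convex hull of these signals contains $[-3C_1,3C_1]^{Md}$. We can therefore choose $\eta$ so that the new signals vanish, and (10) gives the margin.

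Finally, $\int_\Omega\nu\log(\nu/\pi)\ge-\pi(\Omega)$. By convexity of the entropy on $\Omega$,
$$\mathcal F(\nu')\le\beta\big(\mathcal F(\nu)+\pi(\Omega)+|\log\beta|\big)+\varepsilon/8+\xi\le\mathcal F(\nu)+\varepsilon$$
for small $\xi$. ∎

## C Proof of Theorem 3.4

We need two lemmas. The first turns stable measures into endpoints for Proposition 3.2.

**Lemma C.1.** *Let $\nu$ be stable, let $\mathcal F(\nu)<E<\infty$, and let $\varepsilon>0$. There is a stable $\tilde\nu\in\mathcal D$ such that $\|\tilde\nu-\nu\|_*\le\varepsilon$, $\mathcal F(\tilde\nu)=E$, and $\tilde\nu/\pi$ has a strict local maximum.*

*Proof.* Truncating, mollifying and attaching a distant tail of $\mu_0$ gives $\nu_m,\pi_m\in\mathcal D$ that converge in $D$ to $\nu$ and $\pi$. We can arrange that $\pi_m\ge\pi/2$ on the supports of the dual family $(\zeta_b)$ of Appendix A. For small $\delta>0$, consider
$$(1-\delta)\nu_m+\delta\Big(\pi_m+\sum_b\beta_b\zeta_b\Big),$$
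where $\beta$ makes the mass one and the signal zero. Then $\beta\to0$ as $m\to\infty$. For large $m$, this measure is in $\mathcal D$ and is close to $\nu$. It is stable by (S1) and (S2), and its entropy is below $E$ by convexity.

Now take two disjoint small balls away from the features. Redistributing mass inside them does not affect stability, and changes the measure arbitrarily little in $\|\cdot\|_*$. In the first ball, a small perturbation creates the strict local maximum. In the second, concentrate the mass continuously until the entropy reaches $E$. ∎

The second lemma adds a feature that has no pad. It will make the kernel universal.

**Lemma C.2.** *Let $\mathcal S$ be settled with positive weights, and let its limit be stable for $\mathcal S+f$. For small $\kappa>0$, giving $f$ the weight $\kappa$ produces a settled system. As $\kappa\to0$, its iterates converge in $D$ to those of $\mathcal S$, uniformly in $n$.*

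*Proof.* Let $r_n$ be the full signal, $u_n$ its part belonging to $\mathcal S$, and $V_n=|r_n|_\Lambda^2$. By (2) and (3), there are $q<1$, $c_0>0$ and a $C^1$ neighborhood of $X_*$ in which, for all small $\kappa$,
$$|u_{n+1}|_\Lambda\le q|u_n|_\Lambda+C\kappa,\qquad V_{n+1}\le V_n-c_0|z_n|^2,\qquad|r_n|\le C\|X_n-X_*\|_{C^1}.$$
Since $\kappa$ is the smallest weight, $|z_n|^2\ge\kappa V_n$. Therefore
$$\sqrt{V_n}-\sqrt{V_{n+1}}\ge\tfrac12c_0\sqrt\kappa\,|z_n|.\tag{11}$$

Given a small $\delta>0$, fix $n_0$ after which the maps of $\mathcal S$ are within $\delta$ of $X_*$. Up to time $n_0$, the new maps converge to them as $\kappa\to0$.

During the next $\lceil\kappa^{-1/2}\rceil$ steps, the first inequality gives $\sum|z_n|\le C(\delta+\sqrt\kappa)$. At the end of this period $|u_n|=O(\kappa)$, so $\sqrt{V_n/\kappa}\le C(\delta+\sqrt\kappa)$. By (11), the remaining sum of the $|z_n|$ is also at most $C(\delta+\sqrt\kappa)$.

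Thus the trajectory never leaves the neighborhood, and it converges to a stable limit. As $\delta$ is arbitrary, the convergence in $\kappa$ is uniform in $n$. ∎

**Proof of 2 ⇒ 1.** By Theorem 2.4, $\mu_n\to\pi$ weakly, and $\mathcal F(\mu_n)$ decreases to a limit at most $\mathcal F(\mu_1)<\mathcal F(\mu_0)$. Both limits pass to $(\nu_j)$.

**Proof of 1 ⇒ 2.** Let $\varepsilon_i=4^{-i}(\mathcal F(\mu_0)-c)/3$, and fix $B>0$ as in Definition 2.3. Let $(f_i)$ be a sequence in $C_c^\infty$ that lists a dense subset of $C_0^1$, each element infinitely often.

We construct settled systems $\mathcal S_0\subset\mathcal S_1\subset\cdots$ with positive weights, iterates $\mu_n^i$ and limits $\mu_\infty^i$. We also construct increasing integers $j_i$ and $N_i$ such that:

* **(I1)** $|\mathcal F(\mu_\infty^i)-c-3\varepsilon_i|<\varepsilon_i$;
* **(I2)** for each $j\ge j_i$, some $\mathcal S_i$-stable measure $\nu_j^i$ satisfies $\|\nu_j^i-\nu_j\|_*\le\varepsilon_i$ and $\mathcal F(\nu_j^i)\le c+\varepsilon_i$;
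* **(I3)** $D(\mu_n^i,\mu_\infty^i)\le\varepsilon_i$ for $n\ge N_i$.

Start with the empty system, for which every measure is stable. Take $N_0=0$ and $j_0$ large. Now suppose that $\mathcal S_i$ has been built.

**Step 1: a new test function.** Let $f$ be $f_i$ plus a nonzero bump of $C^1$ norm below $\varepsilon_i$, supported away from $f_i$ and from all features. For a nonzero $\varphi\in C_c^\infty$ and a vector $e\ne0$, the function $\mathcal A(\varphi e)=e^F\partial_e(\varphi e^{-F})$ is not identically zero. Hence $\pi$ is stable for $\mathcal S_i+f$, by (S2).

With $g_a$ the fields of this system, define
$$\hat\nu_j=(1-\delta)\nu_j+\delta\Big(1+\sum_a\beta_a\mathcal Ag_a\Big)\pi,$$
where $\beta$ is the unique vector for which the signal vanishes. For fixed $\delta$, weak convergence gives $\beta\to0$ and $H(\hat\nu_j)\to H(\pi)$ as $j\to\infty$.

Choose $\delta$ small and then $j_{i+1}>j_i$ large. For all $j\ge j_{i+1}$, we then have $|\sum\beta_a\mathcal Ag_a|\le1/4$, the measures $\hat\nu_j$ are stable with a common margin, and
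$$\|\hat\nu_j-\nu_j\|_*\le\varepsilon_{i+1}/2,\qquad\mathcal F(\hat\nu_j)\le c+\varepsilon_{i+1}/2.\tag{12}$$
We take $\delta$ small enough that (12) needs only the bound $1/2$ in place of $1/4$.

**Step 2: waypoints.** For $j_i\le j<j_{i+1}$, apply Lemma C.1 to $\nu_j^i$. This gives $\mathcal S_i$-stable measures $\tilde\nu_j\in\mathcal D$, whose entropies we choose strictly decreasing in $(c+\varepsilon_i,c+2\varepsilon_i)$.

Apply it also to $\hat\nu_{j_{i+1}}$, for the system $\mathcal S_i+f$. This gives a last waypoint $\tilde\nu=\tilde\nu_{j_{i+1}}$ of entropy $c+3\varepsilon_{i+1}<c+\varepsilon_i$. We take all waypoints with $\|\tilde\nu_j-\nu_j\|_*\le2\varepsilon_i$.

Since $\tilde\nu/\pi$ has a strict local maximum, it is not constant along any direction $e$. The identity $\ell_{\tilde\nu}(\zeta e)=-\int\zeta\,\partial_e(\tilde\nu/\pi)\,d\pi$ then shows that $\zeta\mapsto(\ell_{\tilde\nu}(\zeta e_l))_l$ maps $C_c^\infty$ onto $\mathbb R^d$. Pick $\zeta_1,\dots,\zeta_d$ with $\ell_{\tilde\nu}(\zeta_le_{l'})=\delta_{ll'}$, and set
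$$f_\alpha=f+\sum_l\alpha_l\zeta_l,\qquad\mathcal G=\{f_\alpha:|\alpha|\le\alpha_0\}.$$

The signal and matrix of $\mathcal S_i+f_\alpha$ are continuous in $\alpha$, uniformly over probability measures. So, for small $\alpha_0$:

* $\|f_\alpha-f_i\|_{C^1}\le2\varepsilon_i$.
* Step 1 with $f_\alpha$ in place of $f$ still gives stable measures with a common margin that satisfy (12), for all $j\ge j_{i+1}$.
* Every $\mathcal S_i$-stable $\mu'$ close enough to $\tilde\nu$ in $\|\cdot\|_*$ is stable for $\mathcal S_i+f_\alpha$, for some $|\alpha|\le\alpha_0$, with margin bounded below.

For the last point, solve the linear equations $\ell_{\mu'}(f_\alpha e_l)=0$, $l\le d$. As $\mu'\to\tilde\nu$, their matrix tends to the identity and their right side tends to zero.

**Step 3: the next system.** By (I1), the entropy of $\mu_\infty^i$ exceeds that of every waypoint. Repeated use of Proposition 3.2 gives a descent path from $\mu_\infty^i$ that passes arbitrarily close to each waypoint in order and ends arbitrarily close to $\tilde\nu$.

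Apply Proposition 3.3 to this path with a small $\varepsilon$, obtaining $\mathcal S'$ and $\mu'$. Choose $\alpha$ as in Step 2. By part (b), $\mu'$ is stable for $\mathcal S'+f_\alpha$. Give $f_\alpha$ a small positive weight using Lemma C.2, and call the result $\mathcal S_{i+1}$.

For small tolerances, (I1) holds for $\mathcal S_{i+1}$. Property (I2) follows from (12) and part (b), because the common margin $\varepsilon/4$ remains positive when $f_\alpha$ receives a small weight.

We take $n_0\ge N_i$ in Proposition 3.3. We also take the new weights so small that
$$\sum_{\text{new }p}\kappa_p\|\varphi_p\|_{C^{i+1}}^2\le2^{-i-1}\gamma B^2\tag{13}$$
and, for all $n\le n_0$,
$$\|\mu_n^{i+1}-\mu_n^i\|_*+\int\Big|\mu_n^{i+1}\log\frac{\mu_n^{i+1}}\pi-\mu_n^i\log\frac{\mu_n^i}\pi\Big|\,dx\le\varepsilon_i.\tag{14}$$
This is possible: as the weights tend to zero, these finitely many densities converge uniformly and change only on a fixed compact set. Finally, choose $N_{i+1}>n_0$ after the path has been completed, and large enough for (I3).

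**Step 4: the kernel.** Let $k(x,y)=\gamma^{-1}\sum_p\kappa_p\varphi_p(x)\varphi_p(y)$, summed over all features of all stages. By (13), $k$ is smooth with bounded derivatives, and its feature map satisfies the bounds with constant $B$. Its RKHS consists of the sums $\sum_pb_p\sqrt{\kappa_p/\gamma}\,\varphi_p$ with $b\in\ell^2$. It lies in $C_0^1$, and it contains the function $f_\alpha$ of every stage, so it is dense. Thus $k$ is admissible.

By (1) and (13), the series defining $h_\mu(x)$ converges uniformly in $x$ and $\mu$. By induction on $n$, the iterates $\mu_n$ for $k$ are the weak limits of $\mu_n^i$ as $i\to\infty$. By (14), the densities and the entropy densities also converge in $L^1$. Consequently
$$D(\mu_n,\mu_n^{i+1})\le\varepsilon_i\qquad\text{for }n\le N_{i+1}.$$

Combine this with Proposition 3.3(a), Lemma C.2, (I3) and (14). For $N_i\le n\le N_{i+1}$, the iterate $\mu_n$ is within $O(\varepsilon_i)$ in $D$ of a point of the $i$-th path. These points run through the path in steps as small as we chose. Hence there are strictly increasing times $n_j\in(N_i,N_{i+1})$, for $j_i\le j<j_{i+1}$, with
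$$D(\mu_{n_j},\nu_j)\le O(\varepsilon_i)+|\mathcal F(\nu_j)-c|\longrightarrow0.$$
Taking $n_0\ge j_0$ at the first stage leaves room for the indices $j<j_0$. This proves statement 2, and Theorem 2.4 gives $\mathcal F(\mu_n)\downarrow c$.

For $i\ge1$, the $i$-th path starts within $O(\varepsilon_i)$ of $\nu_{j_i}$ in $\|\cdot\|_*$. By Proposition 3.2, along this path $\Theta$ stays within $O(\varepsilon_i)$ of the convex hull of $\{\Theta(\nu_j):j_i\le j\le j_{i+1}\}$. So if $\Theta(\nu_j)$ converges, then $\Theta(\mu_n)$ converges to the same limit. ∎
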